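# Multiple Random Oracles Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arpe and Mossel showed that $k$-juntas become easy to learn when examples come from $k$ product distributions with different biases. We ask whether the input bits have to be independent. Changing the bias amounts to changing a uniform external field, which makes sense in any Ising model, and the answer turns out to depend on the sign of the interactions.

Under every unknown ferromagnet of bounded width, at any temperature and with any number of hidden spins, $O(k)$ values of the field suffice to learn $k$-juntas and depth-$k$ decision trees exactly in time $\mathrm{poly}(n,2^k)$. With $t\le k$ fields and no hidden spins, the time is $n^{O(k/t)}2^{O(k)}$, and the exponent $k/t$ is optimal for statistical queries however the fields are chosen. Without any bound on the interactions, $k$-juntas are still learnable to constant accuracy in time $k^{O(k)}\mathrm{poly}(n)$. In contrast, there are antiferromagnetic forests of bounded width for which a whole interval of fields leaves the statistical query cost at $n^{\Omega(k)}$. The algorithms use the Lee–Yang theorem to extrapolate empirical averages to infinite field.

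## 1 Introduction

### 1.1 Motivation

A Boolean function of $n$ variables is a *$k$-junta* if at most $k$ of them affect its value. The fastest known algorithms for learning juntas from uniformly random examples take time $n^{\Theta(k)}$ [16, 17]. Arpe and Mossel [1] found a passive way around this barrier. If examples are available from $k$ product distributions with well separated biases, then time $k^{O(k)}\mathrm{poly}(n)$ suffices.

One can think of their oracles as one experiment run at several settings of a single dial. The attributes in an experiment are seldom independent, so it is natural to ask:

> *Does turning the dial still help when the variables interact in an unknown way?*

The dial has a standard meaning for interacting variables. An *Ising model* on $N$ spins defines, for each *field* $h\in\mathbb R$, the distribution
$$\mu_h(x)\ \propto\ \exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i (b_i+h)x_i\Big),\qquad x\in\{-1,1\}^N .$$
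Its *width* is $\max_i\big(|b_i|+\sum_j|J_{ij}|\big)$. We call the model a *ferromagnet* if all $J_{ij}\ge0$ and all $b_i\ge0$. The oracles of [1] are the case $J=0$, $b=0$, with bias $\tanh h$.

The learner sees only the first $n\le N$ spins, together with the value of the target function on them. The other spins are *hidden*. The learner knows the fields, but not $N$, $J$ or $b$.

The argument of [1] breaks down here in three places. The mean of a junta is no longer a polynomial of degree $k$ in the bias. A variable that correlates with the label need not be relevant. Finally, fixing a spin to $-1$ can take us out of the class of ferromagnets, which obstructs recursion on restrictions.

### 1.2 Our Results

Fix $\alpha\in(0,1)$. Unless stated otherwise, constants depend only on $\alpha$. Fields $h_1<\dots<h_t$ are *well spread* if they lie in $[\alpha,1/\alpha]$ and consecutive ones differ by at least $\alpha/t$. Equally spaced points in any fixed compact interval of positive fields qualify for a suitable $\alpha$.

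Our first theorem covers all Boolean functions of real degree at most $k$. These include $k$-juntas and decision trees of depth $k$.

**Theorem 1.** *There is a constant $C$ such that the following holds. Given $t\ge C(1+\lambda)k$ well spread fields, functions $f:\{-1,1\}^n\to\{-1,1\}$ of degree at most $k$ are exactly learnable under every ferromagnet of width at most $\lambda$. For confidence $1-\delta$, the algorithm uses $2^{O((1+\lambda)k)}\log(n/\delta)$ examples and time $n\,2^{O((1+\lambda)k)}\log(n/\delta)$.*

For example, $O(\log n)$-juntas of any $n$ spins in a large Ising lattice are learnable in polynomial time from $O(\log n)$ fields, at every fixed temperature. The algorithm does not learn the model or its graph.

The trade-off between oracles and time found in [1] also survives, and for ferromagnets it is tight. All our algorithms use only statistical queries (SQ). The *cost* of an SQ algorithm is its number of queries plus its inverse tolerance.

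**Theorem 2.** *Suppose that no spins are hidden.*

*(a) Given $t\le k\le n$ well spread fields, Boolean functions of degree at most $k$ are exactly learnable under every ferromagnet of width at most $\lambda$ in time $n^{O(k/t)}2^{O(k)}\log(1/\delta)$. Here the constants also depend on $\lambda$.*

*(b) There is a constant $C$ such that the following holds for large $n$ and $Ct\le k\le\sqrt n$. For any $t$ fields in $[\alpha,1/\alpha]$, there is a ferromagnet of width at most $2$ under which SQ learning of $k$-juntas from these fields has cost $n^{\Omega(k/t)}$, even if the model is known.*

So for $k=\Theta(\log n)$, the number of fields needed for SQ learning at polynomial cost is $\Theta(k)$.

If the couplings are unbounded, exact learning is impossible, because two spins may practically always agree. Approximate learning remains possible under *every* ferromagnet. For $\epsilon\ge2^{-k}$, the running time has the same form as the bound of [1] for independent bits.

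**Theorem 3.** *Let $k\ge2$, $0<\epsilon<1$ and $L=k+\log(1/\epsilon)$. There is a constant $C$ such that, given $t\ge CL\log k$ well spread fields, $k$-juntas are learnable under every ferromagnet in time $k^{O(L)}\,n\log(n/\delta)$. With probability at least $1-\delta$, the output is a $k$-junta whose error is at most $\epsilon$ under $\mu_h$ for all $h\ge\alpha$.*

One might suspect that bounded width is all that Theorem 1 really needs. This is false, even on forests.

**Theorem 4.** *For every $H>0$ there is a $\lambda$ such that, for all large $n$, some Ising model on a forest with $n$ vertices, with $b=0$, all $J_{ij}\le0$ and width at most $\lambda$, has the following property. There is a set of $\lfloor\sqrt n\rfloor$ spins whose joint law is within total variation distance $n^{-\log^2n}$ of uniform for every $h\in[-H,H]$. Consequently, for $k\le\log^2n$, SQ learning of $k$-juntas has cost $n^{\Omega(k)}$ even when all these fields are available.*

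Both lower bounds come from reductions from junta learning under the uniform distribution. These reductions also apply to algorithms that are not SQ.

### 1.3 Our Methods

Put $z=e^{-2h}$. As $z\to0$, minus spins become rare. The lowest Taylor coefficient of the mean of a nonnegative function $F$ is therefore a weighted count of the smallest sets of minus spins on which $F$ is nonzero. No cancellation occurs in this count, so it can be used to locate such a set.

The learner has no examples near $z=0$. However, the Lee–Yang theorem implies that the mean of a low-degree function is holomorphic in the unit disc, with bounds that do not depend on $N$ or on the couplings. Rational interpolation then recovers the behaviour at $0$ from the available fields. This takes the place of counting the roots of a polynomial in [1].

For Theorem 3 the lowest coefficient may be too small to detect. We extrapolate to $z\approx1/k$ instead. There, conditioning on an event can make only a few spins likely to be negative, and for a suitable event one of them must be relevant.

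For Theorem 4 we build a tree that screens its root from the field. Copies of a partly screened tree amplify the remaining field and feed it back with the opposite sign. Amplification lets us use ever weaker feedback edges, which keeps the width bounded.

### 1.4 Related Work

Besides [1], the closest result for independent bits is due to Kalai, Samorodnitsky and Teng [10]. They learn integer polynomials of logarithmic degree, including logarithmic-depth decision trees, when each example has a common bias drawn from an interval. Our loop in Section 4, which isolates one monomial at a time from the dependence of an expectation on the bias, follows their approach. The new ingredient there is the extrapolation for dependent spins.

For dependent variables, the closest result is that of Chandrasekaran and Klivans [7]. They learn $O(\log n)$-juntas under Markov random fields whose external field is perturbed at random, independently at each site, and they first learn the graph. Independent perturbations of product distributions are studied in [8, 10]. The result of [7] allows couplings of both signs and uses one distribution. Ours uses several distributions, but it holds in the worst case, varies a single parameter, and allows hidden spins and unbounded couplings. Theorem 4 shows that, for SQ algorithms, one common perturbation cannot in general replace independent ones.

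Other work uses labeled trajectories of a Markov chain [11], lets the learner design the training distribution [15], or extends the low-degree algorithm to graphical models [6, 9]. The low-degree algorithm spends time $n^{\Theta(k)}$ on degree $k$. Bresler, Koehler and Moitra [5] exploit ferromagnetism to learn the distribution itself in the presence of hidden spins.

That the Lee–Yang theorem gives analyticity of correlation functions is classical [12]. Barvinok's method [3, 14] uses zero-freeness to pass from Taylor coefficients at $z=0$ to a physical value of $z$. We use it in the opposite direction. We are not aware of earlier work on learning juntas from several uniform fields in an interacting model.

### 1.5 Organization of this Paper

Section 2 collects the tools, and Section 3 develops the extrapolation. Theorems 1–4 are proved in Sections 4–7, in that order. Section 8 lists open problems.

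## 2 Preliminaries

### 2.1 Notation and Polynomials

We write $\log$ for the binary logarithm and $[z^j]\phi$ for the $j$-th Taylor coefficient of $\phi$ at $0$. A configuration $x$ is identified with its set $T$ of minus spins. Let $y_i=(1-x_i)/2$ and $y_S=\prod_{i\in S}y_i$.

Every real function on the cube has a unique expansion $F=\sum_Sc_Sy_S$, and we set $\|F\|=\sum_S|c_S|$. Then $|F|\le\|F\|$ pointwise and $\|FG\|\le\|F\|\|G\|$. The indicator of an event that depends on $m$ spins has norm at most $3^m$.

**Lemma 1.** *If $f:\{-1,1\}^n\to\{-1,1\}$ has degree at most $k$, then its coefficients $c_S$ are integers and $\|f\|\le6^k$.*

*Proof.* Integrality follows from Möbius inversion. Substituting $y_i=(1-x_i)/2$ shows that the Fourier coefficients $\hat f(S)$ are multiples of $2^{-k}$. Hence $\sum|\hat f(S)|\le2^k\sum\hat f(S)^2=2^k$. Each character $\prod_{i\in S}(1-2y_i)$ with $|S|\le k$ has norm at most $3^k$. ∎

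### 2.2 The Lee–Yang Theorem

With $z=e^{-2h}$, the probability of $T$ under $\mu_h$ is proportional to $w(T)z^{|T|}$, where
$$w(T)=\exp\Big(-2\sum_{i\in T}b_i-2\sum_{i\in T,\,j\notin T}J_{ij}\Big).$$
Note that $w(\emptyset)=1$, and that $w(T)\ge e^{-2\lambda|T|}$ if the width is at most $\lambda$. Let $Z(z_1,\dots,z_N)=\sum_Tw(T)\prod_{i\in T}z_i$.

**Fact 1** (Lee and Yang [13]; see also [2]). *For a ferromagnet, $Z(z_1,\dots,z_N)\ne0$ whenever all $z_i\in\mathbb C$ satisfy $|z_i|<1$.*

The usual statement has $b=0$, and the general case follows by replacing $z_i$ with $e^{-2b_i}z_i$. Thus, for a ferromagnet,
$$\mathbb E_z[F]=\frac{\sum_Tw(T)F(T)z^{|T|}}{Z(z,\dots,z)}\tag{1}$$
is holomorphic in $|z|<1$. For real $z=e^{-2h}$ it equals the expectation $\mathbb E_h[F]$, and we also write $\mu_z$ for $\mu_h$.

### 2.3 Learning and Statistical Queries

The oracle for a field $h$ draws $x\sim\mu_h$ and returns $x_1,\dots,x_n$ and $f(x_1,\dots,x_n)$. Running times count arithmetic operations.

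A *statistical query* consists of an available field $h$ and a function $\varphi$ of a labeled example with values in $[-1,1]$. It is answered by any number within the *tolerance* $\tau$ of $\mathbb E_h[\varphi(x,f(x))]$. By Hoeffding's inequality, $O(\tau^{-2}\log(1/\delta))$ examples answer a query with confidence $1-\delta$. In our lower bounds, the learner only has to reach error $1/4$ under the available fields with probability $2/3$.

### 2.4 Rational Interpolation

Let $z_*=e^{-2\alpha}$ and $r=(1+z_*)/2$. For distinct nodes $z_1,\dots,z_m\in(0,z_*]$, put
$$\Pi=\min_l\prod_{l'\ne l}|z_l-z_{l'}| .$$
If $m$ real numbers have consecutive gaps at least $\gamma$, then each of these products is at least
$$\gamma^{m-1}(l-1)!\,(m-l)!\ \ge\ (\gamma/2)^{m-1}(m-1)!\ \ge\ \Big(\frac{\gamma m}{2e}\Big)^{m-1}.\tag{2}$$
The next lemma is a form of Hermite's remainder formula [19].

**Lemma 2.** *There are constants $\beta<1$ and $C_1$, and explicit rational functions $\ell_1,\dots,\ell_m$ without poles in $|z|\le r$, such that for every $\phi$ holomorphic in the unit disc and every $|z|\le z_*$,*
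$$\Big|\phi(z)-\sum_l\ell_l(z)\phi(z_l)\Big|\le C_1\beta^m\max_{|\zeta|=r}|\phi(\zeta)|,\qquad \sum_l|\ell_l(z)|\le \frac{C_1^m}{\Pi}.$$

*Proof.* Let $\omega(z)=\prod_l\frac{r(z-z_l)}{r^2-z_lz}$. Each factor has modulus $1$ on $|z|=r$, and modulus at most $\beta=2rz_*/(r^2+z_*^2)<1$ on $|z|\le z_*$. Define
$$\ell_l(z)=\frac{\omega(z)}{\omega'(z_l)(z-z_l)}=\prod_{l'\ne l}\frac{z-z_{l'}}{z_l-z_{l'}}\ \prod_{l'}\frac{r^2-z_{l'}z_l}{r^2-z_{l'}z}.$$
For $|z|\le z_*$ we have $|\ell_l(z)|\le\Pi^{-1}\big(2r^2/(r^2-z_*^2)\big)^m$, which gives the second bound. By the residue theorem,
$$\phi(z)-\sum_l\ell_l(z)\phi(z_l)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{\omega(z)\,\phi(\zeta)}{\omega(\zeta)(\zeta-z)}\,d\zeta .$$
The right side has modulus at most $\frac r{r-z_*}\beta^m\max_{|\zeta|=r}|\phi(\zeta)|$. ∎

## 3 Extrapolating to Infinite Field

Throughout this section the model is an arbitrary ferromagnet. The point of the following bound is that it involves neither $N$ nor the couplings.

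**Lemma 3.** *For $|z|<1$ and $S\subseteq[N]$,*
$$|\mathbb E_z[y_S]|\le\Big(\frac{|z|}{1-|z|}\Big)^{|S|}.$$

*Proof.* Let $p(\zeta)$ be the value of $Z$ when the variables in $S$ equal $z+\zeta$ and all others equal $z$. This polynomial has degree at most $|S|$. Its coefficient of $\zeta^{|S|}$ is $a=\sum_{T\supseteq S}w(T)z^{|T|-|S|}$, so $\mathbb E_z[y_S]=z^{|S|}a/p(0)$. We may assume $a\neq0$. By Fact 1, all $|S|$ roots of $p$ have modulus at least $1-|z|$. The modulus of their product is $|p(0)/a|$, and the claim follows. ∎

**Proposition 1.** *There is a constant $C_0$ with the following property. Let $D,B\ge1$, $0<\tau<1$ and $K=D+\log(B/\tau)$. Let $F$ have degree at most $D$ and $\|F\|\le B$, and take $m\ge C_0K$ distinct nodes $z_l\in(0,z_*]$. Given the numbers $\mathbb E_{z_l}[F]$ to accuracy $\Pi\,2^{-O(m)}$, one can compute each of the following to accuracy $\tau$ in time $\mathrm{poly}(m)$:*

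1. *the value $\mathbb E_z[F]$, for any $|z|\le z_*$;*
2. *the coefficient $[z^j]\,\mathbb E_z[F]$, for any $j\le D$.*

*Proof.* By Lemma 3, $|\mathbb E_\zeta[F]|\le B(1-r)^{-D}$ for $|\zeta|=r$. Let $\tau'=\tau z_*^D/2$. If $C_0$ is large, the interpolation error in Lemma 2 is at most $\tau'$. Replacing the values at the nodes by estimates of accuracy $\tau'\Pi C_1^{-m}=\Pi\,2^{-O(m)}$ adds an error of at most $\tau'$.

We obtain an explicit rational function that is within $\tau z_*^D$ of $\mathbb E_z[F]$ on $|z|\le z_*$. This gives the first claim. The second follows from Cauchy's estimate on the circle $|z|=z_*$. ∎

**Corollary 1.** *Suppose that $F$ can be evaluated on a labeled example and that $t\ge C_0K$ well spread fields are available. Then the quantities in Proposition 1 can be computed from $O(K)$ statistical queries of tolerance $2^{-O(K)}$.*

*Proof.* Let $m=\lceil C_0K\rceil$, and select $m$ fields by taking every $\lfloor t/m\rfloor$-th one. Their gaps are at least $\alpha/(2m)$. On $[\alpha,1/\alpha]$, the map $h\mapsto e^{-2h}$ shrinks distances by at most a constant factor. Hence $\Pi\ge2^{-O(m)}$ by (2). Query $F/B$ at each selected field. ∎

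## 4 The Lowest Taylor Coefficient Is Enough

The algorithm removes the monomials of $f$ one at a time, always choosing one of least degree.

**Lemma 4.** *Let $u=\sum_Tc_Ty_T\ne0$, and let $j$ be the least size of a set $T$ with $c_T\ne0$. Then $[z^i]\,\mathbb E_z[u^2]=0$ for $i<j$, and for every $S$,*
$$[z^j]\,\mathbb E_z[u^2y_S]=\sum_{T\supseteq S,\ |T|=j}w(T)\,c_T^2 .\tag{3}$$
*If $|S|=j$, then also*
$$[z^j]\,\mathbb E_z[u\,y_S]=w(S)\,c_S,\qquad [z^j]\,\mathbb E_z[y_S]=w(S).\tag{4}$$

*Proof.* We have $u(T)=0$ for $|T|<j$ and $u(T)=c_T$ for $|T|=j$. In each case, the numerator in (1) therefore vanishes to order at least $j$ and has the stated coefficient of $z^j$. The denominator equals $1$ at $z=0$. ∎

*Proof of Theorem 1.* We maintain a polynomial $g$ consisting of some of the monomials of $f$, with their correct coefficients. Initially $g=0$. Let $u=f-g$. By Lemma 1, $u$ has integer coefficients, degree at most $k$ and norm at most $6^k$. It involves only visible spins and can be evaluated on labeled examples.

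Put $\kappa=e^{-2\lambda k}$. The sum in (3) is at least $\kappa$ if $S$ is contained in a monomial of $u$ of least degree, and it is zero otherwise. We estimate all Taylor coefficients to accuracy $\tau=\kappa/(10\cdot6^k)$, which distinguishes these cases. One round proceeds as follows.

1. Find the least $j\le k$ with $[z^j]\,\mathbb E_z[u^2]\ne0$. If there is none, then $u=0$, and we output $g$.
2. Start with $S=\emptyset$. While $|S|<j$, add to $S$ the least $i\in[n]\setminus S$ for which $[z^j]\,\mathbb E_z[u^2y_{S\cup\{i\}}]\ne0$. By (3), such an $i$ exists, and the final set $S$ is a monomial of $u$.
3. Estimate the two quantities in (4). The ratio of the estimates differs from $c_S$ by at most $(1+|c_S|)\tau/(\kappa-\tau)<1/2$. Round it to obtain $c_S$, and add $c_Sy_S$ to $g$.

Since $f$ has at most $6^k$ monomials, we make $O(6^kkn)$ estimates in total. Each concerns a function of degree at most $3k$ and norm at most $36^k$. Corollary 1 applies with $K=O((1+\lambda)k)$.

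As long as all estimates are accurate, the sequence of queries is determined by $f$. By a union bound, one sample of size $2^{O(K)}\log(n/\delta)$ from each selected field answers all of them. Each query takes time $2^{O(k)}$ per example, which gives the stated running time. ∎

## 5 Learning from Fewer Fields

### 5.1 The Upper Bound

When all spins are visible, one oracle can simulate a cluster of nearby fields.

*Proof of Theorem 2(a).* Let $K=O(k)$ be as in the proof of Theorem 1, and let $s=\lceil C_0K/t\rceil$. Then $s=O(k/t)$. Consider the $st$ fields
$$h_l+\frac{\alpha i}{2sn},\qquad l\in[t],\quad 0\le i<s .$$
With $M=\sum_{j=1}^nx_j$, we have $\mathbb E_{h+\eta}[F]=\mathbb E_h[Fe^{\eta M}]/\mathbb E_h[e^{\eta M}]$. For $0\le\eta\le1/n$ the weights $e^{\eta M}$ lie in $[1/e,e]$. So if $|F|\le B$, two queries at an available field give the expectation at a new field, with the error increased by a factor $O(B)$.

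Within a cluster the gaps are $\alpha/(2sn)$. Since $t\le n$, fields in clusters $l\ne l'$ are at distance at least $\alpha|l-l'|/(2t)$. Applying (2) within a cluster and across clusters gives
$$\Pi\ \ge\ 2^{-O(st)}\Big(\frac{\alpha}{4en}\Big)^{s-1}\Big(\frac{\alpha}{4e}\Big)^{(t-1)s}\ \ge\ n^{-s}2^{-O(k)} .$$
Now run the algorithm of Section 4, using Proposition 1 with these nodes. It makes $n2^{O(k)}$ queries of tolerance $n^{-s}2^{-O(k)}$. ∎

### 5.2 The Lower Bound

We use the orthogonality argument of Blum et al. [4] in the following form.

**Lemma 5.** *Let $\xi:\{-1,1\}^n\to\{-1,1\}^p$ be onto, with each coordinate depending on at most $\ell$ spins. Suppose that under every available $\mu_h$, the law of $\xi$ is within total variation distance $\eta\le1/8$ of uniform. If an algorithm learns $\ell j$-juntas with $Q$ queries of tolerance $\tau\ge4\eta$, then*
$$\frac{4Q}{\tau^2}+16\ \ge\ \frac23\binom pj .$$

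*Proof.* Define $\tilde\mu_h$ by drawing $\xi$ uniformly and then drawing $x$ from $\mu_h$ conditioned on $\xi$. This measure is within distance $\eta$ of $\mu_h$. The parities $\xi_A=\prod_{i\in A}\xi_i$ with $|A|=j$ are $\ell j$-juntas, and they are orthonormal under every $\tilde\mu_h$.

Fix the coins of the algorithm. Write a query as $\varphi(x,v)=\varphi_0(x)+v\varphi_1(x)$, and answer it with the mean of $\varphi_0$ under $\tilde\mu_h$. This answer is valid for the target $\xi_A$ unless $|\langle\varphi_1,\xi_A\rangle|>\tau-2\eta\ge\tau/2$. By Bessel's inequality, each query has at most $4/\tau^2$ such exceptions $A$.

Fix one available field. If the final hypothesis has error at most $1/4$ for $\xi_A$ at this field, then its inner product with $\xi_A$ is at least $1/2-2\eta\ge1/4$. This holds for at most $16$ sets $A$. Thus, against an oracle that gives the above answers whenever they are valid, the algorithm succeeds for at most $4Q/\tau^2+16$ targets. Averaging over the coins proves the lemma. ∎

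The same construction gives a reduction for arbitrary algorithms. A uniform example $(\xi,G(\xi))$ of a $j$-junta $G$ becomes an example of $G\circ\xi$ under $\tilde\mu_h$ once we sample $x$ given $\xi$. In both of our applications, the $\xi_i$ are nearly fair functions of independent blocks that are forests, so this sampling is efficient.

We next construct a bit that is exactly fair at $t$ prescribed fields. It is a truncated version of von Neumann's procedure [18], with the model adjusted to cancel the truncation error.

**Lemma 6.** *For any $h_1,\dots,h_t\in[\alpha,1/\alpha]$, there are a ferromagnet of width at most $2$ on $O(t)$ spins, whose graph is a matching, and a $\{-1,1\}$-valued function $\xi$ of these spins with $\mathbb E_{h_l}[\xi]=0$ for all $l$.*

*Proof.* For $|d|\le1/2$, consider a pair of spins with
$$e^{-4J}=\frac{1-d^2}4,\qquad e^{-4b_1}=\frac{1+d}{4(1-d)},\qquad e^{-4b_2}=\frac{1-d}{4(1+d)} .$$
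All three parameters are positive. The weights are $w(\{1\})=(1+d)/4$, $w(\{2\})=(1-d)/4$ and $w(\{1,2\})=1/4$. In particular, the width is at most $\frac12\ln8<2$.

The two spins agree with probability
$$q=\frac{1+z^2/4}{1+z/2+z^2/4},$$
which does not depend on $d$. Given that they disagree, the second spin has mean $d$.

Take $m\ge t$ independent pairs with parameters $d_0,\dots,d_{m-1}$. Let $\xi$ be the second spin of the first pair that disagrees, and let $\xi=1$ if there is none. Then
$$\mathbb E_h[\xi]=(1-q)P(q)+q^m,\qquad\text{where } P(q)=\sum_id_iq^i .$$
Let $q_1,\dots,q_t$ be the values of $q$ at the given fields; we may assume they are distinct. It suffices to let $P$ be the polynomial of degree less than $t$ that interpolates $\psi(q)=-q^m/(1-q)$ at these points, provided that its coefficients have modulus at most $1/2$.

Since $1-q\ge z/4$, all $q_l$ lie in $[0,1-2\sigma]$ for $\sigma=e^{-2/\alpha}/8$. Newton's formula reads
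$$P(q)=\sum_{j=1}^t\psi[q_1,\dots,q_j]\prod_{l<j}(q-q_l),\qquad
\psi[q_1,\dots,q_j]=\frac1{2\pi i}\oint_{|\zeta|=1-\sigma}\frac{\psi(\zeta)\,d\zeta}{\prod_{l\le j}(\zeta-q_l)} .$$
The $j$-th divided difference has modulus at most $(1-\sigma)^m\sigma^{-j-1}$. Hence $\sum_i|d_i|\le(1-\sigma)^m2^t\sigma^{-t-1}$, which is at most $1/2$ for some $m=O(t)$. ∎

*Proof of Theorem 2(b).* Let $\ell=O(t)$ be the number of spins in Lemma 6, and choose $C$ so that $\ell\le Ct$. Take $p=\lfloor n/\ell\rfloor$ disjoint copies of that model and leave the remaining spins isolated. Lemma 5 applies with $\eta=0$ and $j=\lfloor k/\ell\rfloor=\Omega(k/t)$. Since $k\le\sqrt n$, we have $\binom pj\ge(n/(2k))^j=n^{\Omega(k/t)}$. ∎

## 6 Couplings of Arbitrary Strength

We now drop the bound on the width. Let $\rho=\min\{z_*,1/(24k)\}$. We need two facts about values $z\le\rho$. The first is that an event which is very rare there is rare at all fields $h\ge\alpha$.

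**Lemma 7.** *There are a set $\mathcal G\subset(0,\rho]$ of $O(L)$ points and a threshold $\theta=k^{-O(L)}\le1$, both independent of the ferromagnet, with the following property. If an event $E$ depends on at most $2k$ spins and $\mu_z(E)\le2\theta$ for all $z\in\mathcal G$, then $\mu_z(E)\le\epsilon2^{-k}$ for all $z\in(0,z_*]$.*

*Proof.* Let $\mathcal G=\{\rho i/m:i\in[m]\}$, and apply Lemma 2 with these nodes to $\phi(z)=\mathbb E_z[1_E]$. Lemma 3 gives $|\phi|\le9^k(1-r)^{-2k}$ on the circle of radius $r$, and (2) gives $\Pi\ge(\rho/(2e))^{m-1}$. Therefore
$$\mu_z(E)\le C_1\beta^m9^k(1-r)^{-2k}+2\theta\,C_1^m(2e/\rho)^{m-1}.$$
Choose $m=O(L)$ and then $\theta=k^{-O(L)}$ so that each term is at most $\epsilon2^{-k-1}$. ∎

The second fact is that conditioning cannot make many spins likely to be negative.

**Lemma 8.** *Let $0<z\le\rho$ and $\mu_z(E)\ge\theta/2$. Then at most $8k\log(2/\theta)$ indices $i$ satisfy $\mu_z(y_i=1\mid E)\ge1/(4k)$.*

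*Proof.* Let $I$ be the set of these indices and $X=\sum_{i\in I}y_i$. By Lemma 3,
$$\mathbb E_z[2^X]=\sum_{A\subseteq I}\mathbb E_z[y_A]\le(1+2\rho)^{|I|}\le2^{|I|/(8k)} .$$
Jensen's inequality then gives $2^{|I|/(4k)}\le\mathbb E_z[2^X\mid E]\le(2/\theta)\,2^{|I|/(8k)}$. ∎

*Proof of Theorem 3.* For $S\subseteq[n]$, an assignment $a$ to the spins in $S$, and a label $v\in\{-1,1\}$, let $E(S,a,v)$ be the event that $x$ agrees with $a$ on $S$ and $f(x)=v$. We estimate probabilities at the points of $\mathcal G$ to accuracy $\tau=\theta/(8k)$. Call an event *rare* if its estimated probability is below $\theta$ at every point of $\mathcal G$.

The algorithm visits sets $S$ recursively, starting with $S=\emptyset$. A visit consists of two steps.

1. If for every $a$ there is a label $v_a$ such that $E(S,a,v_a)$ is rare, output the junta $a\mapsto-v_a$ and halt.
2. Otherwise, fix one assignment $a$ for which neither event is rare. If $|S|<k$, do the following for both labels $v$. Choose $z\in\mathcal G$ at which $E=E(S,a,v)$ has estimated probability at least $\theta$. Visit $S\cup\{i\}$ for every $i\in[n]\setminus S$ for which the ratio of the estimates of $\mu_z(E\cap\{y_i=1\})$ and $\mu_z(E)$ is at least $1/(2k)$.

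Assume that all estimates are accurate. Then in step 2 we have $\mu_z(E)\ge\theta/2$, and each ratio is within $2\tau/\theta=1/(4k)$ of $\mu_z(y_i=1\mid E)$. All events involved depend on at most $2k$ spins.

*Any output is accurate.* Its error set is the union of at most $2^k$ rare events. By Lemma 7, this set has probability at most $\epsilon$ for every $z\le z_*$, that is, for every $h\ge\alpha$.

*There is an output.* Suppose not. Let $R$ be the set of relevant variables, and let $S$ be a largest visited subset of $R$. Let $a$ be the assignment fixed during a visit to $S$. Let $v$ be the negation of the value that $f$ takes when $a$ is extended by plus spins.

On the event $E=E(S,a,v)$, which has positive probability, some spin in $R\setminus S$ must be negative. Hence $|S|<k$, and some $i\in R\setminus S$ has $\mu_z(y_i=1\mid E)\ge1/k$. So $S\cup\{i\}$ is visited, a contradiction.

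*Running time.* By Lemma 8, each visit starts at most $16k\log(2/\theta)=O(k^2L)$ further visits, and the recursion has depth at most $k$. Since $L^k\le k^ke^L$, there are $k^{O(L)}$ visits. Each needs $O(2^kL+n)$ estimates. Corollary 1 supplies them with $D=2k$, $B=9^k$ and $K=O(L\log k)$. Drawing fresh examples for each visit and taking a union bound completes the proof. ∎

## 7 Antiferromagnets Can Screen the Field

In this section $b=0$. The *root field* of a rooted tree is the function $\phi=\phi(h)$ for which the root spin has mean $\tanh\phi$. A single vertex has root field $h$.

To *attach* a tree with *strength* $\theta\in(0,1)$ means to join its root to the current root by an edge with coupling $-\operatorname{artanh}\theta$. If the attached tree has root field $\psi$, then summing over its spins multiplies the weight of the root spin $x$ by a factor proportional to $1-x\theta\tanh\psi$. The root field therefore changes by $-m_\theta(\psi)$, where
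$$m_\theta(\psi)=\operatorname{artanh}(\theta\tanh\psi).$$
The derivative $m_\theta'(\psi)=\theta(1-\tanh^2\psi)/(1-\theta^2\tanh^2\psi)$ is positive and lies between $\theta(1-\psi^2)$ and $\theta$. Hence
$$|m_\theta(\psi)|\le\theta|\psi|,\qquad|m_\theta(\psi)-\theta\psi|\le\theta|\psi|^3/3 .\tag{5}$$

**Proposition 2.** *For every $H>0$ there are constants $c,\lambda$ and rooted trees $T_0,T_1,\dots$ with negative couplings such that $T_j$ has width at most $\lambda$, has at most $c\,4^{j^2+2j}$ vertices, and has root field of modulus at most $\epsilon_j=2^{-7\cdot2^j}$ for all $|h|\le H$.*

*Proof.* *The first tree.* Attaching two copies of a tree to a third copy, each with strength $1/2$, changes the root field from $\phi$ to $\Gamma(\phi)=\phi-2m_{1/2}(\phi)$. The map $\Gamma$ is odd, continuous and nondecreasing, and $0\le\Gamma(\phi)<\phi$ for $\phi>0$. Its iterates therefore tend to $0$ uniformly on $[-H,H]$. Starting from a single vertex, a number of steps depending only on $H$ gives $T_0$. Let $c$ be its size and $\lambda_0$ its width.

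Continuing in this way would make the width grow without bound. From now on, we amplify the remaining field before feeding it back.

*Amplification.* Suppose that $T_j$ has been built and has root field $\phi$. Let $A_0=T_j$. Obtain $A_{i+1}$ by attaching four copies of $A_i$, each with strength $1/2$, to a copy of $T_j$. The root fields $a_i$ of these trees satisfy
$$a_0=\phi,\qquad a_{i+1}=\phi-4m_{1/2}(a_i).$$
By (5), $|a_i|\le(2^{i+1}-1)|\phi|$. Let $g_i=(1+2(-2)^i)/3$, so that $g_0=1$ and $g_{i+1}=1-2g_i$. Again by (5),
$$|a_{i+1}-g_{i+1}\phi|\le2|a_i-g_i\phi|+8^{i+1}|\phi|^3 .$$
By induction, $|a_i-g_i\phi|\le2\cdot8^i|\phi|^3$.

*Feedback.* Take $i=2j+2$ and $\theta_j=1/g_i$, so that $0<\theta_j\le2^{-j}/3$. Obtain $T_{j+1}$ by attaching $A_i$ to a copy of $T_j$ with strength $\theta_j$. The new root field satisfies
$$|\phi-m_{\theta_j}(a_i)|\le\theta_j\Big(2\cdot8^i+\frac{8^{i+1}}3\Big)|\phi|^3\le2^{6j+7}\epsilon_j^3\le\epsilon_j^2=\epsilon_{j+1},$$
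where we used $6j+7\le7\cdot2^j$.

*Size and width.* The tree $T_{j+1}$ consists of at most $4^{2j+3}$ copies of $T_j$, which gives the size bound.

Call the sum of the absolute couplings at a vertex its *load*. The root of every $T_j$ has load at most $\lambda_0+\sum_{j'}\operatorname{artanh}\theta_{j'}\le\lambda_0+2$. In forming $T_{j+1}$, new edges only join roots of copies of $T_j$, so all other vertices keep their loads. The root of each copy other than the main one gains at most five edges, each of absolute coupling at most $\operatorname{artanh}(1/2)<3/5$. By induction, every load is at most $\lambda=\lambda_0+5$. ∎

*Proof of Theorem 4.* Let $j=\lfloor\frac13\sqrt{\log n}\rfloor$. For large $n$, the tree $T_j$ has at most $\sqrt n$ vertices. Take $p=\lfloor\sqrt n\rfloor$ disjoint copies of it and add isolated vertices to reach $n$ spins.

The $p$ roots are independent. For $|h|\le H$, their joint law is within $\sqrt n\,\epsilon_j\le n^{-\log^2n}=:\eta$ of uniform. An SQ algorithm with tolerance below $4\eta$ has cost at least $n^{\log^2n}/4$. For any other SQ algorithm, Lemma 5 with $\ell=1$ gives $4Q/\tau^2+16\ge\frac23\binom pk=n^{\Omega(k)}$. ∎

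## 8 Open Problems

For $k=\log n$ and constant $\epsilon$, Theorem 3 gives time $n^{O(\log\log n)}$. Is time $\mathrm{poly}(n,2^k,1/\epsilon)$ possible under every ferromagnet? Our proof uses only Fact 1, and ferromagnets also satisfy correlation inequalities that might help.

Two features of the product case in [1] are missing here. There the biases may be unknown, and the trade-off for few oracles needs only logarithmically many examples in $n$. We do not know whether either can be achieved in the generality of Theorems 1 and 2.

Finally, the dial could be the temperature instead of the field. This is useless for independent spins in zero field. For which interacting models do several temperatures make juntas easy to learn?
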